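\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cO}{\mathcal O}
\newcommand{\cU}{\mathcal U}
\newcommand{\fg}{\mathfrak g}

\begin{document}

\title[Equivariant maps with few non-piecewise-linear neurons]
{Equivariant Maps for Compact Groups with Few Non-Piecewise-Linear Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A ReLU network that is exactly equivariant under a connected compact group
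can be non-linear only between trivial subrepresentations. We study what
changes when $m\geq1$ neurons with other activations are added to a ReLU
network of unlimited size. For arbitrary continuous activations, the
non-linearity is confined to the irreducible constituents of dimension at
most $m$, and this threshold is optimal for the domain. For piecewise
analytic activations, we use the second fundamental forms of the orbits to
bound from below the number of extra neurons that exactly invariant networks
need for universal approximation. For $O(n)$, $n\geq2$, acting on $p\leq n$
vectors, this number equals the tensor rank of multiplying a $p\times n$
matrix by an $n\times p$ matrix, up to absolute constant factors. For $p=n$
it is $n^{\omega+o(1)}$, where $\omega$ is the exponent of matrix
multiplication.
\end{abstract}

\maketitle

\section*{Introduction}

A feed-forward neural network with the activation function
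$\operatorname{ReLU}(t)=\max\{0,t\}$ computes a piecewise linear map. Such
networks approximate every continuous map uniformly on compact sets
\cite{LLPS}. As far as density is concerned, no other activation function is
ever needed.

This changes when the network has to commute exactly with a group action. For
finite groups there are still many piecewise linear equivariant maps, and
their representation theory was developed by Gibson--Tubbenhauer--Williamson
\cite{GTW}. For connected compact groups, Pacini--Dong--Lepri--Santin
\cite{PDLS} found severe restrictions on equivariant layers with pointwise
activations. Aiello \cite{Aiello} then determined all piecewise linear
equivariant maps between representations of a compact group $G$. They are
linear apart from a term between the subspaces fixed by the identity
component $G^\circ$. For instance, a rotation-invariant ReLU network on
$\R^n$, $n\geq2$, is constant, however large it is.

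A standard way to obtain networks that are both exactly invariant and
universal is to evaluate some polynomial invariants and pass them to an
ordinary network. See Yarotsky \cite{Yarotsky}, Villar et al.\ \cite{Villar},
and Dym--Gortler \cite{DG}, who reduce the number and the cost of the
invariants. A product is a difference of two squares. These models can
therefore be realized by ReLU networks with some extra squaring neurons,
whose number depends neither on the target function nor on the accuracy.
Lower bounds are known for particular architectures, such as the bound on
tensor order in \cite{MFSL}. For the number of extra neurons in an arbitrary
architecture, the only lower bound we know of is that of \cite{Aiello}: zero
does not suffice.

In this article we ask how many extra neurons the rigidity found in
\cite{Aiello} can withstand. We allow any number of ReLU neurons, together
with $m$ neurons whose activations may be chosen freely. Only the map computed
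by the whole network has to be equivariant. In particular, the ReLU part may
send different quantities through the same extra neuron in different regions
of the domain.

For arbitrary continuous activations, we prove that the structure theorem of
\cite{Aiello} remains true once the subspaces fixed by $G^\circ$ are enlarged
by the irreducible $G^\circ$-subrepresentations of dimension at most $m$
(Theorem~\ref{thm:structure}). For the domain this threshold is exact. A
non-trivial irreducible representation $L$ of a connected compact group
carries a non-constant invariant network if and only if $m\geq\dim L$.
Moreover, for any representation $L$, invariant networks can be universal
only if $2m\geq\dim L-\dim L^{G^\circ}$ (Theorem~\ref{thm:maximum}).

For piecewise analytic activations, which include the square, $\tanh$,
softplus, GELU and ELU, universality meets a further obstruction. If $m$ extra
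neurons suffice, then the second fundamental form of every orbit is a limit of
quadratic maps that can be evaluated with $2m$ multiplications
(Theorem~\ref{thm:curvature}). For $O(n)$ acting on $p\leq n$ vectors, with
$n\geq2$, we remove the limit and obtain a matching upper bound. The least
number of extra neurons giving universality lies between $R/300$ and $2R$,
where $R$ is the tensor rank of multiplying a $p\times n$ matrix by an
$n\times p$ matrix (Theorem~\ref{thm:points}). Thus, in this model, computing
the Gram matrix by an optimal bilinear algorithm cannot be improved by more
than a constant factor.

Some of our ideas have precedents. Maps that factor through few linear forms
are constant along some direction, and this underlies the lower bounds on the
width of universal networks in \cite{HS,Johnson}. Reading an algorithm off a
Taylor expansion goes back to Strassen \cite{Strassen}, and the Lagrange
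multipliers used below play the role of the adjoint variables of
Baur--Strassen \cite{BS}. Lower bounds in terms of matrix multiplication for
exact computation and decision problems are due to
B\"urgisser--Karpinski--Lickteig \cite{BKL} and Lickteig \cite{Lickteig}. In
our setting the symmetry is the only exact requirement. The target function
is merely approximated, and without the symmetry no extra neuron would be
needed.

The link with multiplication comes from the Legendre transform. At a generic
point, the third derivative of the Legendre transform of a network is a sum of
$m$ terms $\ell^2\ell'$, with $\ell,\ell'$ linear forms. Each extra neuron
contributes one term, and the ReLU neurons contribute none. Uniform
approximation normally gives no control of third derivatives. Here invariance
and convexity force part of the third derivative to converge, and the limit is
the second fundamental form of an orbit.

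\section{Preliminaries and notation}

We collect here what is needed about representations, networks, and the
complexity of quadratic maps.

\subsection{Group representations}
Throughout, $G$ is a compact group with identity component $G^\circ$.
Representations are real, finite-dimensional and continuous, and carry an
invariant inner product. We write $gx$ for the action and $P_N$ for the
orthogonal projection onto a subspace $N$. The action on $\R$ is trivial. The
space $C_G(L,K)$ of continuous equivariant maps $L\to K$ has the topology of
uniform convergence on compact sets, and $\Hom_G(L,K)$ is its subspace of
linear maps.

For $m\geq0$, let $L_{[m]}$ be the sum of all irreducible
$G^\circ$-subrepresentations of $L$ of dimension at most $\max\{1,m\}$. It is
$G$-invariant because $G^\circ$ is normal. One-dimensional representations of
$G^\circ$ are trivial, so $L_{[0]}=L_{[1]}$ is the fixed subspace
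$L^{G^\circ}$. By Schur's lemma,
\begin{equation}\label{eq:schur}
\Hom_{G^\circ}\bigl(L_{[m]},K_{[m]}^\perp\bigr)=0,\qquad
\Hom_{G^\circ}\bigl(L_{[m]}^\perp,K_{[m]}\bigr)=0.
\end{equation}
We often use that every neighbourhood of the identity in $G^\circ$ generates
$G^\circ$.

\subsection{Networks with extra neurons}
A map between vector spaces is piecewise linear if its domain is a finite
union of closed convex polyhedra on each of which it is affine. Such maps are
Lipschitz. We call $F\colon L\to K$ an \emph{$m$-network} if
\begin{equation}\label{eq:network}
\begin{aligned}
y_j(x)&=\sigma_j\bigl(\lambda_j(x,y_1(x),\dots,y_{j-1}(x))\bigr),
\qquad 1\leq j\leq m,\\
F(x)&=\Lambda\bigl(x,y_1(x),\dots,y_m(x)\bigr),
\end{aligned}
\end{equation}
where the activations $\sigma_j\colon\R\to\R$ are continuous and the maps
$\lambda_j$ and $\Lambda$ are piecewise linear. Any feed-forward network with
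at most $m$ neurons other than ReLUs, all with continuous activations,
computes an $m$-network. The $0$-networks are the piecewise linear maps. The
identity $4st=(s+t)^2-(s-t)^2$ shows that a product costs at most two extra
neurons.

We write $y=(y_1,\dots,y_m)$ and regard all the $\lambda_j$ as functions on
$L\times\R^m$. The hyperplanes defining the polyhedra of the $\lambda_j$ and
of $\Lambda$ divide $L\times\R^m$ into finitely many relatively open convex
sets, which we call the \emph{faces} of the network. On the closure of each
face, the $\lambda_j$ and $\Lambda$ are affine.

An activation is \emph{piecewise analytic} if every compact interval is a
finite union of closed intervals, on each of which it agrees with a function
that is analytic on a neighbourhood of that closed interval. It is then
locally Lipschitz. A network is \emph{tame} if all its activations are
piecewise analytic. We set
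\[
m_G(L,K):=\min\left\{m:\
\begin{array}{l}
\text{the tame equivariant $m$-networks}\\
\text{are dense in }C_G(L,K)
\end{array}\right\},
\]
with $\min\emptyset=\infty$.

``Definable'' will mean definable in the o-minimal structure
$\R_{\mathrm{an}}$, that is, globally subanalytic. A tame network and its
functions $y_j$ are definable on every closed ball. We use the following
facts from \cite{DM}. First-order constructions, such as maximizing over a
closed ball, preserve definability. For each finite $r$, a definable map on an
open set is $C^r$ on a definable dense open subset. A definable set with empty
interior is nowhere dense and has measure zero.

\subsection{Multiplicative complexity}
The \emph{complexity} of a homogeneous quadratic map $Q$ between real vector
spaces is the least $r$ for which
\[
Q(\xi)=\sum_{i=1}^r\ell_i(\xi)\ell_i'(\xi)\,c_i
\]
with linear forms $\ell_i,\ell_i'$ and vectors $c_i$. Its \emph{border
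complexity} is the least $r$ for which $Q$ is a limit of such maps. Neither
number increases under composition with linear maps on either side. For a
bilinear map of two arguments $s,t$, the \emph{rank} and \emph{border rank}
are defined in the same way, with $\ell_i$ depending only on $s$ and $\ell_i'$
only on $t$. Keeping the bilinear part of each product shows that the (border)
rank is at most twice the (border) complexity.

Let $R(a,b,c)$ be the rank over $\R$ of multiplying an $a\times b$ matrix by a
$b\times c$ matrix. It is symmetric and non-decreasing in its arguments, and
\[
R(a,b,c)\leq abc,\qquad R(ia,jb,kc)\leq ijk\,R(a,b,c).
\]
The exponent $\omega$ of matrix multiplication satisfies
$R(n,n,n)=n^{\omega+o(1)}$. By Bini's theorem, the border rank of $n\times n$
matrix multiplication is at least $n^\omega$. For these facts see
\cite[Chapters~14 and~15]{BCS}.

\section{Main results}

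Our starting point is the following result.

\begin{theorem}[{\cite[Theorem~2.5]{Aiello}}]\label{thm:aiello}
The piecewise linear equivariant maps $L\to K$ are exactly the maps
\[
v+w\longmapsto\psi(v)+Aw,\qquad v\in L^{G^\circ},\quad w\in(L^{G^\circ})^\perp,
\]
where $\psi\colon L^{G^\circ}\to K^{G^\circ}$ is piecewise linear and
equivariant, and $A\colon(L^{G^\circ})^\perp\to(K^{G^\circ})^\perp$ is linear
and equivariant.
\end{theorem}

Its proof uses that the group permutes the finitely many hyperplanes along
which the map bends. The next example shows why extra neurons call for another
argument, and what can be expected of them.

\begin{example}\label{ex:basic}
(1) The function
$\operatorname{ReLU}\bigl(\sqrt{\max\{0,1-x_1^2\}}-|x_2|\bigr)$ is a
$1$-network on $\R^2$. The set where it fails to be locally affine is the
closed unit disc, which is rotation-invariant.

(2) If $M\subseteq L$ is a subrepresentation of dimension $d>0$, then
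$\|P_Mx\|^2$ is a non-constant invariant tame $d$-network.

(3) Composing the function in (2) with the Cantor function gives an invariant
$(d+1)$-network that is locally constant on a dense open set, but is not
constant.
\end{example}

We first record two elementary lemmas.

\begin{lemma}\label{lem:pieces}
Let $F\colon L\to K$ be an $m$-network. There are finitely many closed sets
$C_i$ covering $L$, linear maps $T_i\colon L\to K$, vectors $b_i\in K$,
subspaces $N_i\subseteq L$ of codimension at most $m$, and subspaces
$Y_i\subseteq K$ of dimension at most $m$, such that
\begin{enumerate}
\item $F(x)-T_ix-b_i\in Y_i$ for all $x\in C_i$;
\item $F(x')-F(x)=T_i(x'-x)$ whenever $x,x'\in C_i$ and $x'-x\in N_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C_i$ consist of the $x$ for which $(x,y(x))$ lies in the closure of the
$i$-th full-dimensional face. On that closure,
\[
\lambda_j=\alpha_j(x)+\theta_j(y_1,\dots,y_{j-1}),\qquad
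\Lambda=T_ix+b_i+\sum_jy_jc_j,
\]
with $\alpha_j$ linear and $\theta_j$ affine. Let $Y_i$ be the span of the
$c_j$, which gives (1), and let $N_i=\bigcap_j\ker\alpha_j$. For $x,x'$ as in
(2), induction on $j$ gives $y_j(x)=y_j(x')$, and (2) follows.
\end{proof}

\begin{lemma}\label{lem:span}
Let $W$ be a representation with $W_{[m]}=0$, let $N\subseteq W$ be a subspace
of codimension at most $m$, and let $\cO$ be a neighbourhood of the identity
in $G^\circ$. Then the subspaces $gN$, $g\in\cO$, span $W$.
\end{lemma}

\begin{proof}
Denote the span by $S(\cO)$. After shrinking $\cO$, we may assume that
$S=S(\cO)$ does not change under further shrinking. Choose a neighbourhood
$\cO'$ with $\cO'\cO'\subseteq\cO$. Then $gS=gS(\cO')\subseteq S$ for
$g\in\cO'$, so $S$ is $G^\circ$-invariant. Its orthogonal complement has
dimension at most $m$ and therefore lies in $W_{[m]}=0$.
\end{proof}

We can now extend Theorem~\ref{thm:aiello}, which is the case $m=0$. The
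activations are only assumed to be continuous.

\begin{theorem}\label{thm:structure}
Let $L$ and $K$ be $G$-representations, let $m\geq0$, and put $V=L_{[m]}$,
$W=V^\perp$, $U=K_{[m]}$, $Z=U^\perp$. The equivariant $m$-networks $L\to K$
are exactly the maps
\[
F(v+w)=\psi(v)+Aw,\qquad v\in V,\quad w\in W,
\]
where $\psi\colon V\to U$ is an equivariant $m$-network and $A\in\Hom_G(W,Z)$.
\end{theorem}

\begin{proof}
Maps of this form are clearly equivariant $m$-networks. Conversely, let $F$ be
an equivariant $m$-network, and apply Lemma~\ref{lem:pieces}. The union
$\Omega$ of the interiors of the $C_i$ is dense in $L$. By equivariance,
\begin{equation}\label{eq:moved}
F(x')-F(x)=gT_ig^{-1}(x'-x)
\quad\text{if }x,x'\in gC_i\text{ and }x'-x\in gN_i.
\end{equation}

\emph{Step 1: $P_ZF$ is linear.}
Let $x_0$ be an interior point of $C_i$. Choose an open ball $B$ around $x_0$
and a symmetric neighbourhood $\cO$ of the identity in $G^\circ$ with
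$\cO B\subseteq C_i$. For $z\in Z\cap Y_i^\perp$, $g\in\cO$ and $x\in B$,
\[
\ip{gz}{F(x)}=\ip{z}{F(g^{-1}x)}=\ip{z}{T_ig^{-1}x+b_i}.
\]
By Lemma~\ref{lem:span} the vectors $gz$ span $Z$, however small $\cO$ is.
Hence $P_ZF$ agrees on $B$ with an affine map $A_i\colon L\to Z$ that depends
only on $i$. The identity $A_i(gx)=gA_i(x)$ holds for $g$ near the identity
and $x$ near $x_0$, and thus for all $x\in L$ and $g\in G^\circ$. Since
$Z^{G^\circ}=0$, the map $A_i$ is linear.

By continuity, the closed sets $\{x:P_ZF(x)=A_ix\}$ cover $L$. If
$A_i\neq A_j$, the image of $A_i-A_j$ is a non-zero
$G^\circ$-subrepresentation of $Z$, so $\ker(A_i-A_j)$ has codimension at
least two. The complement of all these kernels is connected and dense, and on
it the closed sets belonging to distinct maps are disjoint. So $P_ZF$ equals a
single $A_i$. It is $G$-equivariant, and it vanishes on $V$ by
\eqref{eq:schur}. Let $A$ be its restriction to $W$.

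\emph{Step 2: on $\Omega$, the map $P_UF$ is locally independent of $w$.}
Take $x_0$, $B$ and $\cO$ as in Step~1. By Lemma~\ref{lem:span}, $W$ has a
basis of vectors from the subspaces $g(N_i\cap W)$, $g\in\cO$. Applying
\eqref{eq:moved} along one basis vector at a time, we obtain a linear map
$T\colon W\to K$ with
\[
F(x+w)=F(x)+Tw
\]
for $x$ near $x_0$ and small $w\in W$. For $g$ near the identity,
\[
Tgw=F(gx_0+gw)-F(gx_0)=gTw.
\]
Thus $T$ is $G^\circ$-equivariant, and $P_UT=0$ by \eqref{eq:schur}.

\emph{Step 3: $P_UF$ is independent of $w$.}
Let $X$ be the set of points having no neighbourhood on which $P_UF(v+w)$
depends only on $v$. It is closed, invariant, and disjoint from $\Omega$.
Suppose that $X\neq\emptyset$. One of the closed sets $X\cap C_i$ then has
non-empty interior in $X$. So there are $x_0\in X$, an open ball $B$ around
$x_0$, and a symmetric neighbourhood $\cO$ with $X\cap\cO B\subseteq C_i$.
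Consequently $X\cap B\subseteq gC_i$ for all $g\in\cO$.

Fix $g\in\cO$, $e\in g(N_i\cap W)$ and $u\in U$, and put
$\tau=\ip{u}{gT_ig^{-1}e}$. For a segment $[x,x+e]\subseteq B$, define
\[
\varphi(t)=\ip{u}{F(x+te)},\qquad I=\{t\in[0,1]:x+te\in X\}.
\]
The function $\varphi$ is locally constant on $[0,1]\setminus I$. By
\eqref{eq:moved}, $\varphi(t)-\tau t$ is constant on $I$.

We claim that $\varphi(0)=\varphi(1)$. Otherwise, choose $s$ with $\varphi(s)$
strictly between these values. After a small change of $x$ the strict
inequalities persist and $x+se\in\Omega$. On the closure of the component of
$[0,1]\setminus I$ containing $s$, the function $\varphi$ is constant. This
closure contains neither $0$ nor $1$, so both its endpoints lie in $I$, which
forces $\tau=0$. Then $\varphi$ is constant on the non-empty set $I$ and on
the closure of each complementary interval. Hence it is constant on $[0,1]$, a
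contradiction.

By the claim and Lemma~\ref{lem:span}, there is a basis of $W$ such that
$P_UF$ is constant on all segments in $B$ parallel to a basis vector. This
contradicts $x_0\in X$. Hence $X=\emptyset$, and $P_UF$ is constant on each
coset of $W$. The theorem follows with $\psi=P_UF|_V$.
\end{proof}

Example~\ref{ex:basic}(2) shows that, for connected $G$, the subspace $L_{[m]}$
cannot be replaced by a smaller subrepresentation when $K=\R$. For irreducible
representations we obtain the following extension of
\cite[Corollary~2.8]{Aiello}.

\begin{corollary}\label{cor:irreducible}
Let $G$ be connected, and let $L$ and $K$ be non-trivial and irreducible.
\begin{enumerate}
\item There is a non-constant invariant $m$-network $L\to\R$ if and only if
$m\geq\dim L$.
\item If $m<\max\{\dim L,\dim K\}$, every equivariant $m$-network $L\to K$ is
linear. In this range a non-zero one exists if and only if $L\cong K$.
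\end{enumerate}
\end{corollary}

\begin{proof}
If $m<\dim L$, then $V=0$ and $\psi$ is a vector fixed by $G$. If $m<\dim K$,
then $U=0$ and $\psi=0$. Together with Example~\ref{ex:basic}(2) and Schur's
lemma, this gives both statements.
\end{proof}

We turn to universality. Theorem~\ref{thm:structure} says nothing when all
constituents have dimension at most $m$, but their total dimension is still an
obstruction. Again the activations need only be continuous.

\begin{theorem}\label{thm:maximum}
Suppose that $L^{G^\circ}=0$ and $2m<\dim L$. Then every invariant $m$-network
$f\colon L\to\R$ satisfies $\max_Bf=\max_{\partial B}f$ for every closed ball
$B$.

Consequently, for arbitrary $L$, the invariant $m$-networks can be dense in
$C_G(L,\R)$ only if $2m\geq\dim L-\dim L^{G^\circ}$.
\end{theorem}

\begin{proof}
For $x\in L$, let $M(x)$ be the set of $e\in L$ for which there is a number
$\tau(e)$ with $f(x'+te)=f(x')+t\tau(e)$ for all $x'$ near $x$ and all small
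$t$. It is a subspace and $\tau$ is linear. For $x'$ near $x$ we have
$M(x)\subseteq M(x')$, with the same $\tau$ on $M(x)$. Since $M(gx)=gM(x)$,
taking $g$ near the identity shows that $M(x)$ and $\tau$ are
$G^\circ$-invariant. As $L^{G^\circ}=0$, we get $\tau=0$.

Project the affine hulls of the faces to $L$, and let $S_1,\dots,S_r$ be those
projections that are proper affine subspaces. Put
$D_l=\bigcap_{g\in G^\circ}gS_l$ and $D=\bigcup_lD_l$. If $D_l$ is non-empty,
its point nearest to the origin is fixed by $G^\circ$, so $D_l$ is a proper
$G^\circ$-invariant linear subspace. An orbit of $G^\circ$ is a connected
analytic manifold. If it lies in $\bigcup_lS_l$, it therefore lies in a single
$S_l$, and hence in $D$.

We claim that $M(x)\neq0$ for $x\notin D$. Moving $x$ in its orbit, we may
assume that it lies in no $S_l$. Let $E$ be the direction space of the face
$\Phi$ containing $(x,y(x))$. It projects onto $L$, so $\dim E\geq\dim L$. The
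vectors of the form $(e,0)$ have codimension at most $m$ in $E$. Since
$\dim L>2m$, there is $e\neq0$ such that $(e,0)\in E$ and the linear parts of
all $\lambda_j|_\Phi$ vanish on $(e,0)$. Near $(x,y(x))$, every face has
$\Phi$ in its closure and is preserved by small translations in $E$. There,
translation by $t(e,0)$ leaves the $\lambda_j$ unchanged and changes $\Lambda$
by a fixed multiple of $t$. Induction in \eqref{eq:network} gives
$y(x'+te)=y(x')$ for $x'$ near $x$ and small $t$. Thus $e\in M(x)$.

Now suppose that the open set $B_+=\{x\in B:f(x)>\max_{\partial B}f\}$ is
non-empty. Choose $x\in B_+\setminus D$ for which $M=M(x)$ has the least
dimension. Each $D_l$ that meets $x+M$ does so in a translate of a proper
$G^\circ$-subrepresentation of $M$, which has codimension at least two in $M$.
Hence $(x+M)\setminus D$ is connected and unbounded. Consider its non-empty
subset
\[
\{x'\in(x+M)\setminus D:\ x'\in B_+,\ f(x')=f(x),\ M(x')=M\}.
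\]
It is relatively open, because small translations in $M(x')$ preserve $f$ near
$x'$. It is also relatively closed. Indeed, a limit point $x''\notin D$ lies
in $B_+$ and satisfies $M(x'')\subseteq M$, with equality by minimality. So
$(x+M)\setminus D\subseteq B$, which is impossible.

For the last assertion, restrict approximations of $-\|x\|^2$ to
$(L^{G^\circ})^\perp$.
\end{proof}

To go beyond dimension counts we assume tameness. The next lemma, in which no
group appears, is the key step.

\begin{lemma}\label{lem:legendre}
Let $f\colon L\to\R$ be a tame $m$-network, let $B$ be a closed ball, and put
\[
h(a)=\max_{x\in B}\bigl(f(x)+\ip{a}{x}\bigr),\qquad a\in L.
\]
Let $\cU$ be a non-empty open set such that, for every $a\in\cU$, all
maximizers lie in the interior of $B$. Then there is $a\in\cU$ such that $h$
is $C^3$ near $a$ and
\begin{equation}\label{eq:cubic}
D^3h(a)[b,b,b]=\sum_{j=1}^m\ell_j(b)^2\,\ell_j'(b),\qquad b\in L,
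\end{equation}
for some linear forms $\ell_j,\ell_j'$ on $L$.
\end{lemma}

\begin{proof}
The function $h$ is definable, so after shrinking $\cU$ it is $C^3$ on $\cU$.
Every maximizer at $a$ is a subgradient of $h$ at $a$. The maximizer is
therefore unique and equals $x(a):=\nabla h(a)$. Put
\[
\gamma(a)=\bigl(x(a),y(x(a))\bigr),\qquad u_j(a)=\lambda_j(\gamma(a)).
\]
These maps are definable. Shrinking $\cU$ again, we may assume that $\gamma$
is $C^2$ and takes values in a single face $\Phi$. A non-constant continuous
function on a ball takes some value near which $\sigma_j$ is analytic. We may
therefore also assume that there is a set $J$ of indices such that $\sigma_j$
is analytic near $u_j(\cU)$ for $j\in J$, while $u_j$ is constant for
$j\notin J$.

Let $E\subseteq L\times\R^m$ be the span of the differences
$\gamma(a)-\gamma(a')$, $a,a'\in\cU$. Write its elements as
$v=(v_0,v_1,\dots,v_m)$ with $v_0\in L$. Let $d\lambda_j$ and $d\Lambda$ be
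the linear parts of $\lambda_j|_\Phi$ and $\Lambda|_\Phi$, restricted to $E$.
They do not depend on $a$. For $j\notin J$ and $v\in E$ we have
$v_j=d\lambda_j(v)=0$.

We first construct Lagrange multipliers. Fix $a\in\cU$, write $x=x(a)$, and
suppose that $v\in E$ satisfies
\[
v_j=\sigma_j'(u_j(a))\,d\lambda_j(v)\qquad\text{for all }j\in J.
\]
For small $t$ the point $\gamma(a)+tv$ lies in $\Phi$. We claim that
\[
y_j(x+tv_0)=y_j(x)+tv_j+O(t^2),\qquad 1\leq j\leq m.
\]
Assume this for all indices smaller than $j$. Since $\lambda_j$ is Lipschitz,
the input of $\sigma_j$ at $x+tv_0$ is $u_j(a)+t\,d\lambda_j(v)+O(t^2)$. The
claim for $j$ follows from Taylor's formula if $j\in J$, and from the local
Lipschitz property of $\sigma_j$ if $j\notin J$. As $\Lambda$ is Lipschitz,
\[
f(x+tv_0)+\ip{a}{x+tv_0}=h(a)+t\bigl(d\Lambda(v)+\ip{a}{v_0}\bigr)+O(t^2).
\]
The coefficient of $t$ vanishes because $x$ is an interior maximizer. By
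linear algebra, there are numbers $\mu_j(a)$, $j\in J$, such that
\begin{equation}\label{eq:multipliers}
d\Lambda(v)+\ip{a}{v_0}
=\sum_{j\in J}\bigl(\mu_j(a)\,v_j-w_j(a)\,d\lambda_j(v)\bigr)
\qquad\text{for all }v\in E,
\end{equation}
where $w_j=\mu_j\,\sigma_j'(u_j)$. This is a solvable linear system for the
$\mu_j$, with coefficients that are $C^2$ in $a$. Shrink $\cU$ so that its
rank is constant and a fixed minor of that size does not vanish. Cramer's rule
then provides a $C^2$ solution.

Now restrict everything to a line $a+tb$, and denote derivatives at $t=0$ by
dots. Both $\dot\gamma$ and $\ddot\gamma$ lie in $E$, with
$d\lambda_j(\dot\gamma)=\dot u_j$ and $d\lambda_j(\ddot\gamma)=\ddot u_j$.
Differentiate \eqref{eq:multipliers} once with $v$ fixed, and then put
$v=\ddot\gamma$. Next differentiate it twice, and then put $v=\dot\gamma$.
This gives
\[
\ip{b}{\ddot x}=\sum_{j\in J}(\dot\mu_j\ddot y_j-\dot w_j\ddot u_j),\qquad
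0=\sum_{j\in J}(\ddot\mu_j\dot y_j-\ddot w_j\dot u_j).
\]
Omitting the index $j$, we have
\begin{align*}
\dot y&=\sigma'\dot u,&
\ddot y&=\sigma'\ddot u+\sigma''\dot u^2,\\
\dot w&=\dot\mu\sigma'+\mu\sigma''\dot u,&
\ddot w&=\ddot\mu\sigma'+2\dot\mu\sigma''\dot u+\mu\sigma'''\dot u^2
+\mu\sigma''\ddot u.
\end{align*}
When the second identity is subtracted from the first, all terms containing
$\ddot u$ or $\ddot\mu$ cancel. What remains is
\[
D^3h(a)[b,b,b]=\ip{b}{\ddot x}
=\sum_{j\in J}\dot u_j^{\,2}
\bigl(3\sigma_j''\dot\mu_j+\sigma_j'''\mu_j\dot u_j\bigr).
\]
Since $\dot u_j$ and $\dot\mu_j$ are linear in $b$, this is \eqref{eq:cubic}.
\end{proof}

\noindent\textbf{Notation.}
Let $\fg\subseteq\mathfrak{so}(L)$ be the Lie algebra of the image of $G$ in
$O(L)$. For $x_0\in L$, let $N=(\fg x_0)^\perp$ be the normal space to the
orbit $Gx_0$ at $x_0$. The quadratic map
\[
Q_{x_0}\colon\fg\to N,\qquad Q_{x_0}(\xi)=P_N(\xi^2x_0),
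\]
is the second fundamental form of the orbit, evaluated on the tangent vector
$\xi x_0$. We also use the invariant bump function
\[
\beta_{x_0}(x)=\max\{0,\,1-2\dist(x,Gx_0)\}.
\]

\begin{theorem}\label{thm:curvature}
If $\beta_{x_0}$ is a limit in $C_G(L,\R)$ of tame invariant $m$-networks,
then $Q_{x_0}$ has border complexity at most $2m$. In particular,
$2\,m_G(L,\R)$ is at least the border complexity of the second fundamental
form of every orbit in $L$.
\end{theorem}

\begin{proof}
Note that $x_0\in N$. Choose a closed cube $\Delta\subseteq N$ centred at
$x_0$, so small that for every $a\in\Delta$:
\begin{enumerate}
\item[(i)] $x_0$ is the only point of $Gx_0$ nearest to $a$;
\item[(ii)] the map $\fg\times N\to L$, $(\xi,\nu)\mapsto\xi a+\nu$, is onto.
\end{enumerate}
Condition (i) comes from the tubular neighbourhood theorem. Since the orbit
lies on a sphere, it says that $x_0$ is the only maximizer of $\ip{a}{\cdot}$
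on $Gx_0$. Condition (ii) is open and holds at $a=x_0$. It implies that
$G\Delta'$ is open in $L$ whenever $\Delta'\subseteq\Delta$ is open in $N$.

Let $B$ be the closed ball of radius $\|x_0\|+1$ around $0$, and fix
$\kappa>\operatorname{diam}(B)\max_{a\in\Delta}\|a\|$. If $a\in\Delta$ and
$x\in B$ has distance $\delta>0$ from the orbit, then
\[
\kappa\beta_{x_0}(x)+\ip{a}{x}
\leq\kappa+\ip{a}{x_0}+\|a\|\delta-\kappa\min\{1,2\delta\}
<\kappa+\ip{a}{x_0}.
\]
So $x_0$ is the only maximizer of $\kappa\beta_{x_0}+\ip{a}{\cdot}$ on $B$.

Take tame invariant $m$-networks $f_k$ converging to $\kappa\beta_{x_0}$
uniformly on $B$, and define $h_k$ from $f_k$ as in Lemma~\ref{lem:legendre}.
Each $h_k$ is convex and invariant. By compactness, there are
$\varepsilon_k\to0$ such that, for all $a\in\Delta$, the maximizers in the
definition of $h_k(a)$ lie within $\varepsilon_k$ of $x_0$. We may assume
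$\varepsilon_k<1$, so that the maximizers are interior for all $a\in G\Delta$.

\emph{Step 1: choice of a point.}
The set $\Omega_k$ of points near which $h_k$ is $C^3$ is definable, open,
dense and invariant. It meets every non-empty open set of the form $G\Delta'$,
and hence meets $\Delta'$. Thus $\Delta\setminus\Omega_k$ has empty interior,
and so measure zero, in $N$.

Let $\nu_1,\dots,\nu_s$ be an orthonormal basis of $N$ parallel to the edges
of $\Delta$. Along a segment of $\Delta$ in direction $\nu_i$, the function
$\ip{\nabla h_k}{\nu_i}$, taken at the points of $\Omega_k$, is non-decreasing
and stays within $\varepsilon_k$ of $\ip{x_0}{\nu_i}$. The integral of its
derivative is therefore at most $2\varepsilon_k$. By Fubini's theorem, the
mean over $\Delta$ of
\[
\sum_{i=1}^sD^2h_k(a)[\nu_i,\nu_i]
\]
is at most $C\varepsilon_k$, with $C$ depending only on $\Delta$. Hence there
is a non-empty set $\Delta_k'\subseteq\Delta\cap\Omega_k$, open in $N$, on
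which this sum is less than $C\varepsilon_k+1/k$. Apply
Lemma~\ref{lem:legendre} with $\cU=G\Delta_k'$. By invariance, $h_k$ satisfies
\eqref{eq:cubic} at some point $a_k\in\Delta_k'$.

\emph{Step 2: passage to the limit.}
Put $x_k=\nabla h_k(a_k)$, and let $H_k$ be the Hessian of $h_k$ at $a_k$, a
positive semidefinite operator. Then $x_k\to x_0$, and $\ip{H_k\nu}{\nu}\to0$
for $\nu\in N$. Invariance gives $\nabla h_k(e^{t\xi}a_k)=e^{t\xi}x_k$ for
$\xi\in\fg$. Differentiating once, we obtain $H_k\xi a_k=\xi x_k$.
Differentiating twice, we obtain
\begin{equation}\label{eq:Qk}
D^3h_k(a_k)[\xi a_k,\xi a_k,\nu]
=\ip{\xi^2x_k}{\nu}-\ip{\xi^2a_k}{H_k\nu}.
\end{equation}

By (ii) and the compactness of $\Delta$, every unit vector can be written as
$\xi a_k+\nu$ with $\xi$ and $\nu$ bounded independently of $k$. The seminorm
$\ip{H_k\,\cdot}{\cdot}^{1/2}$ is bounded on both summands, so the operators
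$H_k$ are bounded. It follows that
\begin{equation}\label{eq:small}
\|H_k\nu\|^2\leq\|H_k\|\,\ip{H_k\nu}{\nu}\longrightarrow0,\qquad\nu\in N.
\end{equation}

Define $Q_k\colon\fg\to N$ by letting $\ip{Q_k(\xi)}{\nu}$ be the quantity
\eqref{eq:Qk}. By \eqref{eq:small}, $Q_k\to Q_{x_0}$. Polarizing
\eqref{eq:cubic} gives
\[
3\ip{Q_k(\xi)}{\nu}=\sum_{j=1}^m\Bigl(\ell_j(\xi a_k)^2\,\ell_j'(\nu)
+2\ell_j(\xi a_k)\ell_j'(\xi a_k)\,\ell_j(\nu)\Bigr),
\]
so each $Q_k$ has complexity at most $2m$.
\end{proof}

For configurations of vectors, the maps $Q_k$ themselves compute a matrix
product. This leads to bounds that match up to a constant factor.

\begin{theorem}\label{thm:points}
Let $n\geq2$ and $1\leq q\leq p\leq n$. Let $G=O(n)$ act on matrices with $n$
rows by left multiplication, and put $R=R(p,n,p)$. Then
\[
\frac{R}{300}\leq m_G(\R^{n\times p},\R)\leq2R,\qquad
\frac{R}{900}\leq m_G(\R^{n\times p},\R^{n\times q})\leq4R.
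\]
For the upper bounds, the activation $t\mapsto t^2$ suffices. In particular,
for $p=n$ both numbers are $n^{\omega+o(1)}$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.}
This is the usual construction \cite{Yarotsky,Villar}. Polynomial equivariant
maps are dense, by the Weierstrass theorem and averaging. By the first
fundamental theorem for $O(n)$ \cite{Weyl}, they have the form
$\varphi(x^Tx)$ in the scalar case and $x\,\varphi(x^Tx)$ in the other case.
Here $\varphi$ is a polynomial map with values in $\R$ or $\R^{p\times q}$,
respectively. Replacing $\varphi$ by a piecewise linear approximation
preserves exact equivariance. Computing $x^Tx$ takes at most $2R$ squares, and
the final product takes at most $2R(n,p,q)\leq2R$ more.

\emph{Lower bound for invariants.}
Let $x_0$ consist of the first $p$ columns of the identity matrix, and use the
Frobenius inner product. We show that $R\leq300m$ whenever $\beta_{x_0}$ is a
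limit of tame invariant $m$-networks. Theorem~\ref{thm:structure} gives
$m\geq n$, because $\R^n$ is irreducible under $SO(n)$. If $p\leq2$, then
$R\leq4n\leq4m$. So assume $p\geq3$.

Let $\Sym_p$ be the space of symmetric $p\times p$ matrices. At a matrix $a$
of rank $p$, the normal space to the orbit is $a\Sym_p$. Indeed, this space is
orthogonal to $\mathfrak{so}(n)a$, and the orbit $O(n)/O(n-p)$ has codimension
$p(p+1)/2$.

We keep the notation of the proof of Theorem~\ref{thm:curvature}. Choose
$\Delta$ to consist of matrices of rank $p$, and take $k$ large, so that $x_k$
has rank $p$ as well. For $a$ near $a_k$, the gradient $x=\nabla h_k(a)$ is
normal to the orbit of $a$. It is therefore $a$ times an invertible symmetric
matrix. Thus
\[
a=\nabla h_k(a)\,\Sigma(a),\qquad\Sigma(a)=(x^Tx)^{-1}x^Ta\in\Sym_p.
\]
The matrices $\Sigma_k=\Sigma(a_k)$ are bounded. Differentiating at $a_k$ in a
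direction $\nu\in N$ gives
\begin{equation}\label{eq:nu}
\nu=(H_k\nu)\Sigma_k+x_kS_k(\nu)
\end{equation}
for a linear map $S_k\colon N\to\Sym_p$. By \eqref{eq:small}, $S_k$ is
injective for large $k$. The two spaces have the same dimension, so it is
bijective. Substitute \eqref{eq:nu} for $\nu$ in the first term on the right
of \eqref{eq:Qk}, and $a_k=x_k\Sigma_k$ in the second. Since $\Sigma_k$ is
symmetric, the terms containing $H_k\nu$ cancel, and
\[
\ip{Q_k(\xi)}{\nu}=\ip{\xi^2x_k}{x_kS_k(\nu)}
=-\ip{(\xi x_k)^T(\xi x_k)}{S_k(\nu)}.
\]
As $S_k$ is onto, the map $\xi\mapsto(\xi x_k)^T(\xi x_k)$ has complexity at
most $2m$. Write $x_k=gx_0T$ with $g\in O(n)$ and $T$ invertible. Replacing
$\xi$ by $g\xi g^{-1}$ and removing the factors $T^T$ and $T$, we see that
$\xi\mapsto(\xi x_0)^T(\xi x_0)$ also has complexity at most $2m$.

Put $r=\lfloor p/3\rfloor$, and restrict this map to the matrices
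\begin{equation}\label{eq:block}
\xi=\begin{pmatrix}0&0&-Y_1^T\\0&0&-Y_2^T\\Y_1&Y_2&0\end{pmatrix},
\qquad Y_1,Y_2\in\R^{(n-2r)\times r}.
\end{equation}
One block of $(\xi x_0)^T(\xi x_0)$ is $Y_1^TY_2$. Hence $R(r,n-2r,r)\leq4m$.
Since $p\leq5r$ and $n\leq3(n-2r)$,
\[
R\leq75\,R(r,n-2r,r)\leq300m.
\]

\emph{Lower bound for equivariant maps.}
Write $x^{(1)}$ for the first column of a matrix $x$. On the support of
$\beta_{x_0}$ we have $\|x^{(1)}\|\geq1/2$. So
\[
F(x)=\frac{\beta_{x_0}(x)}{\|x^{(1)}\|^2}\,\bigl(x^{(1)},0,\dots,0\bigr),
\]
extended by zero, is a continuous equivariant map to $\R^{n\times q}$. Suppose
that tame equivariant $m$-networks $F_k$ converge to $F$. Since $F$ is not
linear, Theorem~\ref{thm:structure} gives $m\geq n$. The functions
$\ip{F_k(x)^{(1)}}{x^{(1)}}$ are tame invariant $(m+2n)$-networks converging
to $\beta_{x_0}$. Therefore $R\leq300(m+2n)\leq900m$.
\end{proof}

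\begin{remark}
The lower bounds in Theorem~\ref{thm:points} hold for $SO(n)$ with the same
proof. Tameness enters through the definability of $h$ and the Lipschitz
estimate in Lemma~\ref{lem:legendre}. We make no claim in
Theorems~\ref{thm:curvature} and~\ref{thm:points} about activations that are
merely continuous, such as $\sqrt{|t|}$.
\end{remark}

We end with two further applications. The first gives the order of growth for
many points in a space of fixed dimension. The second concerns functions of
the spectrum of a symmetric matrix.

\begin{corollary}
Let $G=O(n)$ with $n\geq2$.
\begin{enumerate}
\item For all $p\geq1$, we have $np/2\leq m_G(\R^{n\times p},\R)\leq n(2np+1)$.
\item For the action by conjugation on $\Sym_n$, we have
$m_G(\Sym_n,\R)\geq\frac14\lfloor n/3\rfloor^{\omega}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) The lower bound is Theorem~\ref{thm:maximum}. By \cite{DG}, for almost
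every choice of $c_1,\dots,c_{2np+1}\in\R^p$, the invariants $\|xc_i\|^2$
separate the orbits in $\R^{n\times p}$. Each costs $n$ squares. Piecewise
linear functions of these invariants are dense, by the lattice form of the
Stone--Weierstrass theorem.

(2) We may assume $r=\lfloor n/3\rfloor\geq1$. Let
$x_0=\operatorname{diag}(I_{2r},0)$. The normal space to its orbit consists of
the symmetric block-diagonal matrices with blocks of sizes $2r$ and $n-2r$.
For $\xi$ as in \eqref{eq:block} and $Y=(Y_1,Y_2)$, the second fundamental
form is
\[
[\xi,[\xi,x_0]]=2\operatorname{diag}(-Y^TY,\,YY^T).
\]
One of its blocks is $-2Y_1^TY_2$, and $n-2r\geq r$. By
Theorem~\ref{thm:curvature}, the border rank of $r\times r$ matrix
multiplication is at most $4\,m_G(\Sym_n,\R)$. Bini's theorem completes the
proof.
\end{proof}

\begin{thebibliography}{VHSYB21}

\bibitem[Aie26]{Aiello}
V.~Aiello, \emph{Piecewise linear equivariant maps for compact groups},
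arXiv:2608.21645 (2026).

\bibitem[BS83]{BS}
W.~Baur and V.~Strassen, \emph{The complexity of partial derivatives},
Theoret. Comput. Sci. \textbf{22} (1983), 317--330.

\bibitem[BCS97]{BCS}
P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi, \emph{Algebraic Complexity
Theory}, Grundlehren Math. Wiss. 315, Springer, 1997.

\bibitem[BKL91]{BKL}
P.~B\"urgisser, M.~Karpinski, and T.~Lickteig, \emph{Some computational
problems in linear algebra as hard as matrix multiplication},
Comput. Complexity \textbf{1} (1991), 131--155.

\bibitem[DM96]{DM}
L.~van den Dries and C.~Miller, \emph{Geometric categories and o-minimal
structures}, Duke Math. J. \textbf{84} (1996), 497--540.

\bibitem[DG22]{DG}
N.~Dym and S.~J. Gortler, \emph{Low dimensional invariant embeddings for
universal geometric learning}, arXiv:2205.02956 (2022).

\bibitem[GTW24]{GTW}
J.~Gibson, D.~Tubbenhauer, and G.~Williamson, \emph{Equivariant neural
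networks and piecewise linear representation theory}, arXiv:2408.00949 (2024).

\bibitem[HS17]{HS}
B.~Hanin and M.~Sellke, \emph{Approximating continuous functions by ReLU nets
of minimal width}, arXiv:1710.11278 (2017).

\bibitem[Joh19]{Johnson}
J.~Johnson, \emph{Deep, skinny neural networks are not universal
approximators}, International Conference on Learning Representations, 2019.

\bibitem[LLPS93]{LLPS}
M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken, \emph{Multilayer
feedforward networks with a nonpolynomial activation function can approximate
any function}, Neural Networks \textbf{6} (1993), 861--867.

\bibitem[Lic90]{Lickteig}
T.~Lickteig, \emph{On semialgebraic decision complexity}, Technical report,
International Computer Science Institute, Berkeley, 1990.

\bibitem[MFSL19]{MFSL}
H.~Maron, E.~Fetaya, N.~Segol, and Y.~Lipman, \emph{On the universality of
invariant networks}, arXiv:1901.09342 (2019).

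\bibitem[PDLS24]{PDLS}
M.~Pacini, X.~Dong, B.~Lepri, and G.~Santin, \emph{A characterization theorem
for equivariant networks with point-wise activations}, arXiv:2401.09235 (2024).

\bibitem[Str73]{Strassen}
V.~Strassen, \emph{Vermeidung von Divisionen}, J. Reine Angew. Math.
\textbf{264} (1973), 184--202.

\bibitem[VHSYB21]{Villar}
S.~Villar, D.~W. Hogg, K.~Storey-Fisher, W.~Yao, and B.~Blum-Smith,
\emph{Scalars are universal: equivariant machine learning, structured like
classical physics}, Advances in Neural Information Processing Systems 34, 2021.

\bibitem[Wey39]{Weyl}
H.~Weyl, \emph{The Classical Groups}, Princeton University Press, 1939.

\bibitem[Yar22]{Yarotsky}
D.~Yarotsky, \emph{Universal approximations of invariant maps by neural
networks}, Constr. Approx. \textbf{55} (2022), 407--474.

\end{thebibliography}

\end{document}
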